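# BASP: Near-Optimal Sparsification Algorithms for the Personalized PageRank Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Many network embedding methods factorize an approximation of the Personalized PageRank (PPR) matrix $\Pi$. For a graph with $n$ vertices and $m$ edges, the PSNE method of Lin et al. uses $\tilde O(m/(\alpha\epsilon^2))$ sampled paths for Frobenius error $O(\epsilon\sqrt n)$, where $\alpha$ is the decay factor. Other known techniques are faster, but two problems remain. (1) They read the whole graph or spend $n/(\alpha\epsilon^2)$ time on random walks. (2) The necessary cost, as a function of $\alpha$ and $\epsilon$, is unknown.

We settle both for simple undirected graphs. Our algorithm BASP first finds a small set of vertices that determines all large entries of $\Pi$, and then samples the remaining edges. It reaches error $\epsilon\sqrt n$ with $\tilde O(n\kappa)$ graph queries and $n^{1+o(1)}\kappa$ time, where

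$$\kappa=\frac{\alpha^2}{\epsilon^2}+\min\Big\{\frac1{(\alpha\epsilon^2)^{1/3}},\ \frac1{\epsilon^2}\Big\}.$$

Its output is an operator that can be applied in $\tilde O(n\kappa)$ time. For $\alpha\le1/2$ we prove a matching lower bound of $\Omega(n\min\{n,\kappa\})$ queries. A variant returns an explicit matrix with the optimal $O(n/\epsilon^2)$ non-zeros in $n^{1+o(1)}/\epsilon^2$ time, independently of both $m$ and $\alpha$.

## 1 Introduction

Node classification, link prediction and clustering often begin by turning every vertex of a graph into a short vector. A standard way to obtain these vectors is to factorize a proximity matrix, and the PPR matrix $\Pi$ is among the most successful choices [1, 2, 3]. Since $\Pi$ is dense, it must be approximated first.

Lin et al. [1] proposed to approximate the whole matrix at once by spectral sparsification. Their method PSNE truncates walks at length $T$ and samples $O(Tm\log n/\epsilon^2)$ paths. Its main theorem states that

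$$\|\Pi-\tilde\Pi\|_F\le\sqrt n\,\big((1-\alpha)^{T+1}+4\epsilon\,\alpha_{sum}\big),\qquad \alpha_{sum}=\sum_{r=1}^T\alpha(1-\alpha)^r.$$

This is $O(\epsilon\sqrt n)$ for $T=\Theta(\alpha^{-1}\log(1/\epsilon))$. Sampling random walks or random forests gives the same accuracy faster (Section 2), but two issues are left.

(1) **Known methods pay either for every edge or for every step of a long walk.** They are therefore slow on dense graphs with small $\alpha$.

(2) **It is unknown how much of the graph the task requires.** An explicit approximation needs $\Omega(n/\epsilon^2)$ entries. A randomized singular value decomposition uses only matrix-vector products, so it is not subject to that bound.

We address both issues with BASP (**B**ackbone **A**nd **S**ampling for **P**PR). Our contributions are the following.

- We show that one local PageRank computation finds a *backbone*, a set of volume $\tilde O(ns)$ whose adjacency lists determine every entry of $\Pi$ to within $1/s$ (Theorem 1 and Lemma 2). This gives an explicit approximation in $n^{1+o(1)}/\epsilon^2$ time, with error at most $\epsilon$ in every row (Theorem 5).
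- We give a sparsifier with $\tilde O(ns)$ edges and squared Frobenius error $\tilde O\big(n(\alpha^2/s+1/(\alpha s^3))\big)$. Together with the backbone, it reduces the cost to about $n\kappa$ (Theorems 3 and 4). For $\epsilon^4\le\alpha\le\epsilon^{4/7}$, the cost per vertex is the **cube root** of the Monte Carlo cost.
- We prove that this query bound is optimal up to logarithmic factors for all $\alpha\le1/2$ (Theorem 6).

**Table 1.** Cost of Frobenius error $O(\epsilon\sqrt n)$, omitting logarithmic factors.

| Method | Queries | Time | Output |
|---|---|---|---|
| PSNE [1] | $m$ | $m/(\alpha\epsilon)^2$ | explicit |
| Monte Carlo [4] | $\min\{m,\ n/(\alpha\epsilon^2)\}$ | $n/(\alpha\epsilon^2)$ | explicit |
| Forests [5, 6] with [7] | $m$ | $m+n/\epsilon^2$ | explicit |
| **Theorem 5** | $n/\epsilon^2$ | $n^{1+o(1)}/\epsilon^2$ | explicit |
| **Theorems 3 and 4** | $n\kappa$ | $n^{1+o(1)}\kappa$ | operator |
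| **Lower bound** | $n\min\{n,\kappa\}$ | $n\min\{n,\kappa\}$ | any |

The optimal cost is not monotone in $\alpha$. The quantity $\kappa$ has order $\epsilon^{-2}$ for constant $\alpha$, falls to $\epsilon^{-6/7}$ at $\alpha=\epsilon^{4/7}$, and returns to $\epsilon^{-2}$ for $\alpha\le\epsilon^4$. For constant $\alpha$, our lower bound shows that Monte Carlo was already optimal. The gains come at smaller $\alpha$: at $\alpha=\epsilon$, for example, the query bound drops from $n/\epsilon^3$ to $\tilde O(n/\epsilon)$.

## 2 Related Work

### 2.1 Random Walk Based Approximation

Fogaras et al. [4] estimate each row of $\Pi$ from the endpoints of independent walks. With $\epsilon^{-2}$ walks per vertex, the expected squared Frobenius error is at most $\epsilon^2n$. By Wilson's algorithm [5], one random spanning forest supplies an endpoint for every source, which Liao et al. [6] exploit for PPR. Combining this with the tree sampler of Anari, Liu and Vuong [7] gives $\tilde O(m+n/\epsilon^2)$ time. Theorem 5 uses this combination, and its new content is the removal of $m$.

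### 2.2 Push Based Approximation

Local Push [8] approximates one PPR vector to degree-normalized error $\delta$ in $O(1/(\alpha\delta))$ time. Building on Wei and Yang [9], Li, Xu, Yang and Zhou [10] reduced this to $\delta^{-1-o(1)}$, assuming exact linear solves. Lemma 2 rests on a variant of their result, which we prove for inexact solves. Bertram and Jensen [11] give tight bounds for single pairs, sources and targets at constant $\alpha$. They observe that walks whose last step leaves a high-degree vertex contribute little to any entry. Theorem 1 uses a related estimate.

### 2.3 Sparsification Based Approximation

PSNE builds on sparsifiers of random-walk matrix polynomials [12]. Its proof bounds $\|D^{-1/2}\|\,\|D^{1/2}\|$ by 1, which holds only for regular graphs, and we do not rely on it. Our spectral estimate follows resistance sampling [13], and Lee [14] gave a sublinear-time sparsifier with additive error.

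The closest result in form is due to Jin et al. [15]. They approximate the normalized adjacency matrix to Frobenius error $\epsilon\sqrt n$ with $O(n/\epsilon^2)$ queries, and prove a nearly matching lower bound. That matrix describes one step of a walk, whereas $\Pi$ describes about $1/\alpha$ steps.

## 3 Preliminaries

Let $G=(V,E)$ be simple, unweighted and undirected, with no isolated vertex. We write $A$ for its adjacency matrix, $d$ for its degree vector, $D=\mathrm{diag}(d)$, $L=D-A$, $P=D^{-1}A$ and $\mathrm{vol}(S)=\sum_{v\in S}d_v$. The all-ones vector is $\mathbf 1$, the unit vector at $v$ is $\mathbf 1_v$, and $b_e=\mathbf 1_u-\mathbf 1_v$ for $e=uv$. The relation $\le$ is entrywise and $\preceq$ is the semidefinite order. Unlabelled norms are Euclidean or spectral.

**Personalized PageRank.** With $\beta=1-\alpha$ and $M=D-\beta A=\alpha D+\beta L$, define

$$\Pi=\sum_{r\ge0}\alpha\beta^rP^r=\alpha M^{-1}D,\qquad W=\Pi-\alpha I=\beta P\Pi=\alpha\beta M^{-1}A,\qquad \gamma=\alpha M^{-1}\mathbf 1.$$

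The rows of $\Pi$ sum to 1 and column $v$ sums to $d_v\gamma_v$. Hence $\sum_vd_v\gamma_v=n$.

**Problem Statement.** Given $V$ and $\alpha,\epsilon\in(0,1)$, describe a matrix $\hat\Pi$ with $\|\Pi-\hat\Pi\|_F\le\epsilon\sqrt n$. A *query* returns the degree or the $i$-th neighbor of a vertex. Arithmetic has unit cost. We assume $\alpha,\epsilon\ge n^{-O(1)}$, and $\tilde O$ hides powers of $\log n$.

We use four known facts.

**(F1) Maximum principle.** Let $M'=\alpha D+\beta L'$, where $L'$ is a Laplacian with non-negative weights. Then $M'\mathbf 1=\alpha d$, every principal submatrix of $M'$ has a non-negative inverse, and each column of $M'^{-1}$ is largest on the diagonal.

**(F2) Solvers [16].** A symmetric, positive definite, diagonally dominant system with $h$ non-zeros can be solved to relative energy-norm error $n^{-O(1)}$ in $\tilde O(h)$ time, with high probability. Our systems have polynomial condition number, so the same holds for the Euclidean norm.

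**(F3) Matrix Bernstein [17].** Let $Z_i$ be independent, symmetric, mean-zero $n\times n$ matrices with $\|Z_i\|\le\eta$ and $\|\sum_i\mathbb EZ_i^2\|\le\eta$. Then $\Pr[\|\sum_iZ_i\|\ge t]\le2ne^{-t^2/(3\eta)}$ for $0\le t\le1$.

**(F4) Random trees.** Draw a spanning tree with probability proportional to the product of its edge weights. Its path from a vertex to a fixed root is distributed as the loop erasure of a random walk stopped at the root [5]. On a graph with $n$ vertices and $h$ edges, $t$ independent trees, each within total variation $n^{-O(1)}$ of this law, can be drawn in $\tilde O(h+tn)$ time [7, Corollary 6].

## 4 BASP: Our Proposed Solution

BASP reads the adjacency lists of a backbone in full. It then discards or samples the other edges, depending on $\alpha$.

### 4.1 A Backbone for the PPR Matrix

**Definition (Backbone).** A set $S\subseteq V$ is an *$s$-backbone* if every $v\in\bar S=V\setminus S$ has $d_v\ge s$ and $\gamma_v\le1/s$.

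Since $\sum_vd_v\gamma_v=n$, there is always one of volume at most $2ns$. Let $I_S$ be the diagonal projection onto $S$, and put

$$\Pi_S=\alpha(I-\beta I_SP)^{-1},\qquad X=(I-\beta I_SP)^{-1}I_{\bar S}.$$

Both matrices depend only on the adjacency lists of $S$. The entry $X(w,v)$ is the probability that a walk from $w$ reaches $\bar S$ before stopping, and first does so at $v$. Thus $X\ge0$, $X\mathbf 1\le\mathbf 1$, and $X(v,v)=1$ on $\bar S$. If $My$ vanishes on $S$, then $(I-\beta I_SP)y=I_{\bar S}y$. That is,

$$(My)|_S=0\quad\Longrightarrow\quad y=Xy.\tag{1}$$

**Theorem 1.** If $S$ is an $s$-backbone, then $\Pi-\Pi_S=XW$, and all entries of this matrix lie in $[0,1/s]$. Each of its rows has norm at most $s^{-1/2}$.

*Proof.* We have $(I-\beta I_SP)\Pi=\alpha I+I_{\bar S}W$, which gives the identity. The entries of $A$ are at most 1 and $M^{-1}\ge0$, so $0\le W(v,w)\le\gamma_v\le1/s$ for $v\in\bar S$. Each row of $XW$ is a non-negative combination of these rows with total weight at most 1. Finally, $XW\le\Pi$, so each row sums to at most 1 and has squared norm at most $1/s$. ∎

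**Lemma 2.** For an integer $1\le s\le n^{O(1)}$, an $s$-backbone of volume $O(ns\sqrt{\log n})$ can be found with $O(ns\sqrt{\log n})$ queries in $n^{1+o(1)}s$ time, with high probability.

The proof is in Section 7.2.

### 4.2 From the Backbone to a Two-Sample Sparsifier

Theorem 1 alone needs $s=\epsilon^{-2}$. A smaller $s$ suffices if we also sample the set $\bar E$ of edges inside $\bar S$. For $v\in\bar S$, let $r_v=\sum_wX(w,v)$. Then $r_v\ge1$ and $\sum_vr_v\le n$.

**Algorithm 1 (Sparsifier).** Input: an integer $s$ and an $s$-backbone $S$.

1. From $r=\mathbf 1+\beta A_{\bar SS}(M_{SS})^{-1}\mathbf 1$, compute integers $c_v\in[r_v,r_v+2]$.
2. For $e=uv\in\bar E$, define $p_e=s(c_u/d_u+c_v/d_v)$. Evaluate it only when $e$ is drawn.
3. Give weight 1 to every edge that touches $S$. From each $v\in\bar S$, draw $sc_v$ independent uniform incident edges. Each draw of an edge $e\in\bar E$ adds weight $1/p_e$ to it. Let $\tilde L$ be the resulting Laplacian.
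4. Repeat step 3 independently to obtain $\tilde L'$.
5. Return $D$, $\tilde L$ and $\tilde L'$, which represent

$$\hat\Pi=\alpha I+\alpha\beta\,(\alpha D+\beta\tilde L)^{-1}(D-\tilde L').\tag{2}$$

**Remark.** An edge $e\in\bar E$ is drawn $p_e$ times in expectation, so $\mathbb E\tilde L=L$. The factor $c_v$ gives more samples to vertices through which many walks leave the backbone. The second sample makes the two random factors in (2) independent.

### 4.3 Our BASP and Theoretical Analysis

**Algorithm 2 (BASP).** Let $C$ be a sufficiently large absolute constant.

1. If $\alpha<\epsilon^4$, find an $s$-backbone $S$ for $s=\lceil\epsilon^{-2}\rceil$ and return $\Pi_S$.
2. Otherwise, find one for $s=\lceil C\kappa\ln n\rceil$ and run Algorithm 1.

**Theorem 3 (Complexity).** With high probability, Algorithm 2 uses $\tilde O(n\kappa)$ queries and $n^{1+o(1)}\kappa$ time, and its output has size $\tilde O(n\kappa)$. The products $\hat\Pi x$ and $\hat\Pi^\top x$ can be computed to error $n^{-O(1)}\|x\|$ in $\tilde O(n\kappa)$ time.

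*Proof.* In both branches $s=\tilde O(\kappa)$, so Lemma 2 pays for the backbone. Algorithm 1 makes one solve with $M_{SS}$ and at most $6ns$ draws, since $\sum_vc_v\le3n$. Applying $\Pi_S$, the matrix (2), or a transpose takes sparse products and one solve with $M_{SS}$ or $\alpha D+\beta\tilde L$. All these matrices have $\tilde O(ns)$ non-zeros, so (F2) applies. ∎

The next two theorems are proved in Section 7.1.

**Theorem 4 (Error).** If $s\ge240\,\alpha^{-1/2}\ln n$, then with probability at least $0.95$ the output of Algorithm 1 satisfies

$$\|\Pi-\hat\Pi\|_F^2=O\Big(n\log n\,\Big(\frac{\alpha^2}{s}+\frac1{\alpha s^3}\Big)\Big).$$

For all $\alpha$ and $\epsilon$, Algorithm 2 has error at most $\epsilon\sqrt n$ with probability at least $0.9$.

Methods that transform the matrix entrywise, as PSNE does, need its entries explicitly.

**Theorem 5 (Explicit output).** With high probability, $\tilde O(n/\epsilon^2)$ queries and $n^{1+o(1)}/\epsilon^2$ time suffice to compute a non-negative matrix $\tilde\Pi$ with at most $16/\epsilon^2$ non-zeros per row, such that every row of $\Pi-\tilde\Pi$ has norm at most $\epsilon$.

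**Remark.** A backbone can also be found in $\tilde O(n/\alpha)$ time. Run $t=\Theta(\log n)$ walks from every vertex. Put $v$ in $S$ if $d_v<s$ or at least $td_v/(2s)$ walks stop at $v$. Then $\mathrm{vol}(S)\le3ns$. A vertex with $d_v\ge s$ and $\gamma_v>1/s$ receives more than $td_v/s\ge t$ walks in expectation, so it is included with high probability by Chernoff's bound. The factor $n^{o(1)}$ therefore becomes polylogarithmic in Theorem 3 when $\alpha\ge\epsilon$, and in Theorem 5 when $\alpha\ge\epsilon^2$.

## 5 Optimality Results

This section answers two questions: whether fewer queries are possible, and whether an explicit output can be sparser.

**Theorem 6.** There is an absolute constant $C_0$ such that the following hold for $\alpha\le1/2$ and $\min\{n,\kappa\}\ge C_0$.

(a) Any randomized algorithm that achieves Frobenius error $\epsilon\sqrt n$ with probability $2/3$ makes $\Omega(n\min\{n,\kappa\})$ queries in the worst case. This holds for any output format, and even if adjacency tests are allowed.

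(b) On some graph, every matrix with this error has $\Omega(n\min\{n,\epsilon^{-2}\})$ non-zeros.

Reading the whole graph takes $O(n^2)$ queries. Hence the query complexity is $\tilde\Theta(n\min\{n,\kappa\})$.

### 5.1 Hard Instances

We use 2-lifts [18] of a clique. Let $k$ be a multiple of 8, with $k$ and $n/k$ both above a large constant. A *block* has vertex set $[k]\times\{\pm1\}$ and a sign $\sigma_{ij}$ for each pair $\{i,j\}$. It joins $(i,a)$ to $(j,a\sigma_{ij})$, with neighbors listed in order of $j$. The graph consists of $B=\lfloor(n-2)/(2k)\rfloor$ blocks and a path on the remaining vertices. Each query reveals at most one sign.

Let $A_\sigma$ be the $k\times k$ sign matrix with zero diagonal, and let $R_\sigma=(I-\beta A_\sigma/(k-1))^{-1}$. On the orthonormal vectors $(\mathbf 1_{(i,1)}-\mathbf 1_{(i,-1)})/\sqrt2$, the matrix $\Pi$ acts as $\alpha R_\sigma$. Any output thus yields an estimate of $\alpha R_\sigma$ in each block, and the squared errors of these estimates sum to at most $\|\Pi-\hat\Pi\|_F^2$.

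We will draw the signs independently. Fix the random bits of an algorithm that makes at most $Bk^2/1000$ queries. Given its transcript, the unrevealed signs are independent and keep their original laws. Call a block *light* if at most $k^2/64$ of its signs were revealed. At least $0.9B$ blocks are light. Below, $c$ denotes positive absolute constants.

### 5.2 Hiding the Edges

Draw all signs uniformly. A light block has at least $k^2/4$ unrevealed signs. With probability at least $1/2$, two independent completions $\sigma,\sigma'$ differ in at least $k^2/8$ of them, so that $\|A_\sigma-A_{\sigma'}\|_F\ge k$. Now

$$\frac{\beta}{k-1}(A_\sigma-A_{\sigma'})=R_{\sigma'}^{-1}(R_\sigma-R_{\sigma'})R_\sigma^{-1},$$

and both outer factors have norm at most 2. Hence $\|R_\sigma-R_{\sigma'}\|_F\ge1/8$ on this event.

If a fixed estimate has error below $\alpha/16$ with probability $u$, it follows that $u^2\le1/2$. So each light block has squared error at least $c\alpha^2$ with conditional probability at least $1/4$.

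### 5.3 Hiding the Size of a Cut

Split $[k]$ into eight equal groups, and call a pair *free* if it lies within one group. There are between $k^2/32$ and $k^2/16$ free pairs. Let $\lambda=\max\{1,\alpha k^2\}$. Make each free pair negative with probability $\lambda/k^2\le1/2$, and all other pairs positive. Consider

$$F(\sigma)=\frac\alpha k\,\mathbf 1^\top R_\sigma\mathbf 1.$$

Since $\mathbf 1\mathbf 1^\top/k$ has Frobenius norm 1, the error in a block is at least the error of the induced estimate of $F$.

**Effect of one sign.** Suppose $\sigma$ has $t$ negative pairs, with adjacency matrix $A^-$, and let $y=R_\sigma\mathbf 1$. From $A_\sigma=\mathbf 1\mathbf 1^\top-I-2A^-$ we get

$$\big((k-1+\beta)I+2\beta A^-\big)y=(k-1+\beta\mathbf 1^\top y)\mathbf 1.$$

The row sums of $2\beta A^-/(k-1+\beta)$ are at most $1/4$. By the Neumann series, $y$ is a multiple of a vector with entries in $[2/3,4/3]$. By Cauchy–Schwarz, the mean of $y$ is at least $k/(\mathbf 1^\top R_\sigma^{-1}\mathbf 1)\ge1/(\alpha+8t/k^2)$. Every entry of $y$ is therefore at least half of this last quantity.

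Let $\sigma'$ make one more free pair $\{i,j\}$ negative, and let $y'=R_{\sigma'}\mathbf 1$. The resolvent identity gives

$$F(\sigma)-F(\sigma')=\frac{2\alpha\beta\,(y_iy'_j+y_jy'_i)}{k(k-1)}\ge\frac{\alpha\beta}{k^2(\alpha+8t/k^2)(\alpha+8(t+1)/k^2)}.\tag{3}$$

This is always positive, and it is at least $1/(1650\lambda)$ when $t\le3\alpha k^2$.

**Remaining uncertainty.** Call a light block *open* if at most $\alpha k^2$ of its revealed signs are negative. A block has at most $\lambda/16$ negative signs in expectation, so it has more than $\alpha k^2$ of them with probability at most $1/16$. By Markov's inequality, at least $B/2$ blocks are open with probability at least $3/4$.

Complete an open block by ordering its unrevealed free pairs at random and making the first $Y$ negative. Here $Y$ is an independent binomial variable with mean $\nu\in[\lambda/64,\lambda/16]$. Put $z_0=\lfloor\nu\rfloor$ and $z_1=z_0+\lceil\sqrt\lambda\rceil$. Each of the events $Y\le z_0$ and $Y\ge z_1$ has probability at least $c$. This follows from the Berry–Esseen theorem when $\lambda$ exceeds a large constant, and from Poisson approximation otherwise.

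Fix the order and raise $Y$ from $z_0$ to $z_1$. If $\alpha k^2<1$, there is a single step, and it starts at $t=0$. Otherwise every step starts at $t\le\lambda+\lambda/16+\sqrt\lambda\le3\alpha k^2$. By (3), $F$ is decreasing in $Y$ and drops by at least $1/(1650\sqrt\lambda)$ over this range. So each open block has squared error at least $c/\lambda$ with conditional probability at least $c$.

### 5.4 The Proof of Theorem 6

(a) Blocks are independent given the transcript, and $B$ is large. By Chernoff's bound, with probability greater than $1/2$ the total squared error is at least $cn\alpha^2/k$ in Section 5.2, and at least $cn/(k\lambda)$ in Section 5.3. For a small constant $c'$, these exceed $\epsilon^2n$ when, respectively,

$$k\le c'\alpha^2/\epsilon^2\qquad\text{and}\qquad k\le c'\min\{(\alpha\epsilon^2)^{-1/3},\epsilon^{-2}\}.$$

Use the distribution that corresponds to the larger term of $\kappa$, with $k$ a small constant times $\min\{n,\kappa\}$. Then $Bk^2/1000=\Omega(n\min\{n,\kappa\})$ queries do not suffice.

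(b) Take $\Theta(n/k)$ disjoint $k$-cliques and a path on the remaining vertices. The cliques give $\Theta(nk)$ off-diagonal entries of $\Pi$, each equal to $\beta/(k-\alpha)\ge1/(2k)$. Omitting half of them costs squared error $\Omega(n/k)$. Take $k$ a small constant times $\min\{n,\epsilon^{-2}\}$, which is large because $\kappa\le2\epsilon^{-2}$. ∎

## 6 Conclusion

On simple undirected graphs with $\alpha\le1/2$, approximating the PPR matrix to Frobenius error $\epsilon\sqrt n$ takes $\tilde\Theta(n\min\{n,\kappa\})$ queries. BASP meets this bound in time as well, up to a factor $n^{o(1)}$. The proofs use that $G$ is unweighted. We have not run experiments or analyzed the nonlinear stage of PSNE.

## 7 Appendix

### 7.1 Approximation Error Analysis

Fix an $s$-backbone $S$ and put $\eta=1/s+1/(\alpha s^2)$.

**Lemma 7.** Let $v\in\bar S$ and $e\in\bar E$.

(a) $M^{-1}(v,v)\le s\eta/d_v$ and $b_e^\top M^{-1}b_e\le\eta p_e$.

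(b) $\|M^{-1}b_e\|^2\le2p_e\,(s^{-2}+\alpha^{-2}s^{-3})$.

(c) $\beta\sum_{e'\in E}\|W^\top b_{e'}\|^2\le\alpha n$.

(d) If $f$ vanishes on $S$, then $\|M^{-1}f\|^2\le f^\top M^{-1}f/(\alpha s)$.

*Proof.* Let $g_v=M^{-1}\mathbf 1_v\ge0$. Then $d_vg_v=\mathbf 1_v+W\mathbf 1_v/\alpha$.

(a) The first bound follows from $W(v,v)\le1/s$. For $e=uv$ we have $b_e^\top M^{-1}b_e\le g_u(u)+g_v(v)$, and $c_u,c_v\ge1$ gives the second.

(b) By (1), $d_vg_v=X\mathbf 1_v+y$ with $y=XW\mathbf 1_v/\alpha$. The entries of $X\mathbf 1_v$ lie in $[0,1]$ and sum to $r_v$. By Theorem 1 the entries of $y$ lie in $[0,1/(\alpha s)]$, and they sum to at most $d_v\mathbf 1^\top g_v=d_v\gamma_v/\alpha\le d_v/(\alpha s)$. Using $d_v\ge s$,

$$\|g_v\|^2\le\frac{2r_v}{d_v^2}+\frac2{\alpha^2s^2d_v}\le\frac{2sc_v}{d_v}\Big(\frac1{s^2}+\frac1{\alpha^2s^3}\Big).$$

Non-negativity gives $\|g_u-g_v\|^2\le\|g_u\|^2+\|g_v\|^2$, which proves the claim.

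(c) The left side is at most $\mathrm{tr}(W^\top MW)=\alpha\beta\,\mathrm{tr}(W^\top A)\le\alpha\mathbf 1^\top W\mathbf 1\le\alpha n$.

(d) Let $H=M^{-1}-(M_{SS})^{-1}$, with the second matrix padded by zeros. The rows of $MH$ indexed by $S$ vanish, so (1) gives $H=XH=XM^{-1}$. By symmetry, $H=XM^{-1}X^\top\succeq0$. Also $H\ge0$ and $H\mathbf 1=X\gamma/\alpha\le\mathbf 1/(\alpha s)$. Hence $\|H\|\le1/(\alpha s)$ and $H^2\preceq H/(\alpha s)$. Finally, $Hf=M^{-1}f$. ∎

**The Proof of Theorem 4.** Write $\Delta=\tilde L-L$, $\Delta'=\tilde L'-L$ and $\tilde M=M+\beta\Delta$. The draws are independent, and each variance is at most the corresponding second moment. So for fixed matrices $Q_1,Q_2$,

$$\mathbb E\|Q_1\Delta Q_2\|_F^2\le\sum_{e\in\bar E}\frac{\|Q_1b_e\|^2\,\|Q_2^\top b_e\|^2}{p_e}.\tag{4}$$

The same holds for $\Delta'$.

*Step 1: a spectral event.* Let $Z=\beta M^{-1/2}\Delta M^{-1/2}$. It is a centered sum of independent positive semidefinite matrices. Each has norm at most $\eta$ by Lemma 7(a), and their means sum to at most $I$. Thus (F3) applies. The assumption on $s$ gives $30\eta\ln n\le1/4$, so the event

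$$\mathcal G=\{\|Z\|^2\le30\eta\ln n\}$$

has probability at least $1-2n^{-9}>0.99$. On $\mathcal G$ we have $\|Z\|\le1/2$ and $M\preceq2\tilde M$.

From $MW=\alpha\beta A$ and (2), we get $\Pi-\hat\Pi=\beta\tilde M^{-1}\Delta W+\alpha\beta\tilde M^{-1}\Delta'$. Substituting $\tilde M^{-1}=M^{-1}-\beta M^{-1}\Delta\tilde M^{-1}$ in the first term gives

$$\Pi-\hat\Pi=\underbrace{\beta M^{-1}\Delta W}_{T_1}-\underbrace{\beta^2M^{-1}\Delta\tilde M^{-1}\Delta W}_{T_2}+\underbrace{\alpha\beta\tilde M^{-1}\Delta'}_{T_3}.$$

*Step 2: the linear term.* By (4) and Lemma 7(b, c),

$$\mathbb E\|T_1\|_F^2\le2n\Big(\frac\alpha{s^2}+\frac1{\alpha s^3}\Big).$$

*Step 3: the remainder.* The rows of $\Delta$ indexed by $S$ vanish. Applying Lemma 7(d) to each column gives, on $\mathcal G$,

$$\|T_2\|_F^2\le\frac1{\alpha s}\big\|Z(I+Z)^{-1}\beta M^{-1/2}\Delta W\big\|_F^2\le\frac{120\,\eta\ln n}{\alpha s}\,\|\beta M^{-1/2}\Delta W\|_F^2.$$

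By (4) and Lemma 7(a, c), the last squared norm has mean at most $\eta\alpha n$. Since $\alpha s^2\ge1$, we have $\eta^2\le4/(\alpha s^2)$. Hence

$$\mathbb E\big[\|T_2\|_F^2\,1_{\mathcal G}\big]=O\Big(\frac{n\log n}{\alpha s^3}\Big).$$

*Step 4: the second sample.* Condition on an outcome of $\tilde L$ in $\mathcal G$, and put $\tilde g_w=\tilde M^{-1}\mathbf 1_w$. By (4) for $\Delta'$,

$$\mathbb E\big[\|T_3\|_F^2\mid\tilde L\big]\le2\alpha^2\sum_{w\in V}\sum_{e\in\bar E}\frac{\beta\,(b_e^\top\tilde g_w)^2}{p_e}.\tag{5}$$

Let $E_j$ consist of the edges of $\bar E$ whose smaller endpoint degree lies in $[2^j,2^{j+1})$. These edges have $p_e\ge s2^{-j-1}$. For any endpoint $v$ of such an edge, (F1) and Lemma 7(a) give

$$\tilde g_w(v)=\tilde g_v(w)\le\tilde M^{-1}(v,v)\le2M^{-1}(v,v)\le t_j,\qquad\text{where } t_j=2s\eta\,2^{-j}.$$

So $h=\min\{\tilde g_w,t_j\}$ agrees with $\tilde g_w$ at these endpoints. Truncation is monotone and 1-Lipschitz, and $0\le h\le\tilde g_w$. Comparing the edge and vertex terms one by one gives $h^\top\tilde Mh\le h^\top\tilde M\tilde g_w=h(w)\le t_j$. Therefore

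$$\beta\sum_{e\in E_j}(b_e^\top\tilde g_w)^2\le h^\top Mh\le2t_j.$$

Each pair $(w,j)$ thus contributes at most $8\eta$ to the double sum in (5). The right side of (5) is $O(\alpha^2\eta\,n\log n)$, and $\alpha^2\eta=\alpha^2/s+\alpha/s^2$.

*Step 5: combining the bounds.* The term $\alpha/s^2$ is at most the geometric mean of $\alpha^2/s$ and $1/(\alpha s^3)$. Steps 2–4 therefore bound $\mathbb E[\|\Pi-\hat\Pi\|_F^2\,1_{\mathcal G}]$ by the claimed expression. Markov's inequality proves the first statement.

For Algorithm 2, the case $\alpha<\epsilon^4$ follows from Theorem 1. If $\alpha\ge\epsilon^4$, then $\kappa\ge(\alpha\epsilon^2)^{-1/3}\ge\alpha^{-1/2}$ and $\kappa\ge\alpha^2/\epsilon^2$. The first statement applies and gives squared error $O(n\epsilon^2/C)$. ∎

**The Proof of Theorem 5.** Find an $s$-backbone $S$ for $s=\lceil16/\epsilon^2\rceil$. Build a weighted multigraph on $V$ and a new root. Keep the edges inside $S$ with weight $\beta$, and add the following labelled edges to the root:

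- from each $u\in S$, an edge of weight $\alpha d_u$ with label $\mathbf 1_u$;
- from each $u\in S$, for each neighbor $v\in\bar S$, an edge of weight $\beta$ with label $\alpha\mathbf 1_v$;
- from each $v\in\bar S$, an edge of weight 1 with label $\alpha\mathbf 1_v$.

A walk from $w$ in this graph follows the $\alpha$-decay walk until that walk stops in $S$ or reaches $\bar S$. The expected label of its last edge is therefore row $w$ of $\Pi_S$. Loop erasure preserves the last edge. By (F4), one random spanning tree thus gives an unbiased sample of every row, and all $n$ samples can be read in one traversal. Parallel edges can be merged before sampling, with labels chosen afterwards in proportion to weight.

Average $t=O(\epsilon^{-2}\log n)$ independent trees, at cost $\tilde O(\mathrm{vol}(S)+nt)$. Labels have norm at most 1, so the expected distance of an averaged row from its mean is at most $t^{-1/2}$. Changing one tree changes this distance by at most $2/t$. By McDiarmid's inequality and a union bound, all these distances are at most $\epsilon/4$ with high probability. The sampler's total variation error shifts each mean by at most $\epsilon/4$, and Theorem 1 contributes another $\epsilon/4$.

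Finally, delete all entries below $\epsilon^2/16$. Each row is non-negative with sum at most 1. The deleted part therefore has norm at most $\epsilon/4$, and at most $16/\epsilon^2$ entries remain. ∎

### 7.2 Backbone Construction Analysis

The scheme below has the same ingredients as that of Li et al. [10]. Explored vertices retain some residual, the rest is flattened recursively before each linear solve, and solves are charged to the multiplicative growth of a potential. We give a direct proof that allows inexact solves. Put $\ell=\ln(1+1/\alpha)$.

**Lemma 8.** Given $\xi\ge0$ supported on $U$, one can compute in $\tilde O(\mathrm{vol}(U))$ time, with high probability, a vector $y=\mathrm{Drain}(\xi,U)\ge0$ supported on $U$ such that

$$\xi-My\ge0,\qquad\sum_{v\in U}(\xi-My)_v\le\frac{\|\xi\|_1}{6\ell}.$$

*Proof.* Let $z^*=(M_{UU})^{-1}\xi\ge0$ and $\zeta=\alpha\|\xi\|_1/(12\ell n^2)$. By (F2), find $z$ supported on $U$ with $|\xi-Mz|\le\zeta d$ on $U$. Obtain $z'$ by subtracting $\zeta/\alpha$ from each entry in $U$. Since $M_{UU}\mathbf 1\ge\alpha d$, on $U$ we have $Mz'\le\xi$ and $0\le z^*-z'\le2\zeta/\alpha$.

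Let $y=\max\{z',0\}$. Where $y_v>0$ we have $(My)_v\le(Mz')_v\le\xi_v$, and elsewhere $(My)_v\le0$. On $U$, the residual $M(z^*-y)$ is at most $2\zeta d/\alpha$. Summing over $U$ finishes the proof. ∎

Let $q=2^{\lceil\sqrt{\log_2n}\rceil}$.

**Algorithm 3 ($\mathrm{Settle}_j(f,\theta)$).** Input: $f\ge0$ with $\|f\|_1\le q^j\theta$. Start with $x=0$. After every update, refresh

$$\rho=f-Mx,\qquad \xi=\max\{\rho-\theta d,0\},\qquad U=\{v:\rho_v\ge\theta d_v\}.$$

1. If $j=0$, return 0.
2. While $\|\xi\|_1>q^{j-1}\theta$, perform one *round*: add $\mathrm{Settle}_{j-1}(\xi,\|\xi\|_1/q^{j-1})$ to $x$, and then add $\mathrm{Drain}(\xi,U)$ to $x$.
3. Return $x+\mathrm{Settle}_{j-1}(\xi,\theta)$.

**Lemma 9.** Algorithm 3 returns $x\ge0$ with $0\le f-Mx\le(j+1)\theta d$. If $x_v>0$ or the adjacency list of $v$ was read, then $(f-Mx)_v\ge\theta d_v$. The loop has $O(jq\ell\log q)$ rounds.

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

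*Invariants.* Every update replaces $\rho=\min\{\rho,\theta d\}+\xi$ by $\min\{\rho,\theta d\}+\xi'$, where $\xi'=\xi-My\ge0$ for some $y\ge0$. The new excess is at most $\xi'$, and $\|\xi'\|_1\le\|\xi\|_1$ because $\mathbf 1^\top My=\alpha d^\top y\ge0$. Thus $\rho\ge0$, the set $U$ only grows, and $\mathrm{vol}(U)\le\|f\|_1/\theta\le q^j$.

Recursive calls use thresholds at least $\theta$, so every vertex they update or read belongs to $U$ afterwards. The last call leaves $\rho\le\theta d+j\theta d$. It remains to count rounds.

*The potential.* Let $\mu_t$ be $\|\xi\|_1$ at the start of round $t$. Let $\xi_t,U_t$ be the arguments of Drain in that round, and let $y_t$ be its result. By the invariants and the induction hypothesis,

$$\mu_{t+1}\le\|\xi_t\|_1\le\mu_t,\qquad\xi_t\le j\mu_tq^{1-j}d.\tag{6}$$

Define $\tau_t$ by $M\tau_t=d$ on $U_t$ and $\tau_t=0$ elsewhere. By (F1), $1\le\tau_t\le1/\alpha$ on $U_t$, and $\tau_t\le\tau_{t+1}$. Apply $\phi(z)=\ln(1+z)$ entrywise, and put $a_t=\langle\xi_t,\phi(\tau_t)\rangle\in[0,\mu_t\ell]$. Since $\phi$ is increasing and concave with $\phi(0)=0$,

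$$z\ge0,\ \ (Mz)_v\ge0\quad\Longrightarrow\quad(M\phi(z))_v\ge0.\tag{7}$$

Suppose round $t+1$ exists, and let $h=\tau_{t+1}-\tau_t$. Then $Mh=0$ on $U_t$, and $h=\tau_{t+1}$ off $U_t$. Therefore

$$\begin{aligned}\langle\xi_t,\phi(h)\rangle&\ge\langle\xi_t-My_t,\phi(h)\rangle\\&\ge\langle\xi_t-My_t,\phi(\tau_{t+1})\rangle-\|\xi_t\|_1/6\\&\ge a_{t+1}-\|\xi_t\|_1/6.\end{aligned}$$

The first line uses (7) and the second uses Lemma 8. For the third, $\xi_{t+1}$ arises from $\xi_t-My_t$ by discarding mass and subtracting $My$ for some $y\ge0$ supported on $U_{t+1}$. By (7), neither operation increases the inner product with $\phi(\tau_{t+1})$.

On $U_t$ we have $(1+\tau_{t+1})^2\ge4\tau_t(1+h)\ge2(1+\tau_t)(1+h)$. Take logarithms, pair with $\xi_t$, and use $\ln2-1/6>1/2$. This gives

$$2\langle\xi_t,\phi(\tau_{t+1})-\phi(\tau_t)\rangle\ge\mu_{t+1}/2+a_{t+1}-a_t.\tag{8}$$

*Counting.* Consider consecutive rounds $t_0,\dots,t_1$ with $\mu_t\in(\mu/2,\mu]$, and sum (8) over $t_0\le t<t_1$. By (6) and telescoping, the left side is at most $2j\mu q^{1-j}\,\mathrm{vol}(U_{t_1})\,\ell\le2j\mu q\ell$. The right side is at least $(t_1-t_0)\mu/4-\mu\ell$. Hence $t_1-t_0=O(jq\ell)$. All $\mu_t$ lie in $(q^{j-1}\theta,q^j\theta]$, which is covered by $\log_2q$ such ranges. ∎

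**The Proof of Lemma 2.** Query all degrees. Let $J$ be the least integer with $q^J\ge(J+1)ns$. Then $J=O(\sqrt{\log n})$ and $q^J=n^{1+o(1)}s$. Set $\theta=1/((J+1)s)$, compute $x=\mathrm{Settle}_J(\mathbf 1,\theta)$, and return

$$S=\{v:x_v>0\}\cup\{v:d_v<s\}.$$

Lemma 9 gives $\mathbf 1-Mx\le d/s$. Multiplying by $\alpha M^{-1}\ge0$ yields $\gamma\le\alpha x+\mathbf 1/s$, so $S$ is an $s$-backbone. The vertices updated or read have volume at most $n/\theta=(J+1)ns$, and those of degree below $s$ add at most $ns$. This proves the volume and query bounds.

Let $\mathcal T_j$ be the time of a level-$j$ call after it scans its input. A round changes only $U$ and its neighbors, and passes on a vector with at most $q^j$ non-zeros. Hence

$$\mathcal T_j\le q(\log n)^{O(1)}\,(\mathcal T_{j-1}+q^j).$$

It follows that $\mathcal T_J\le q^{J+1}(\log n)^{O(J)}=n^{1+o(1)}s$. The number of solver calls is polynomial, so all of them succeed with high probability. ∎
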